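# Short Proofs for Assertion Violation Bounds in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of Wang, Sun, Fu, Chatterjee and Goharshady on probabilistic transition systems without nondeterminism. Their fixed-point theorems say that the assertion violation probability is the least fixed-point of the one-step expectation operator, and the only bounded one if the system terminates almost surely from every reachable state. We derive both from one classical induction, the second by a change of variable. Their completeness theorem says that, for an affine system with a given affine invariant, an external convex solver can find a near-optimal exponential certificate with affine exponents. We obtain such an algorithm by eliminating one variable at a time, without polyhedral decomposition or linear programming duality.

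## 1 Introduction

***Assertion Violation Bounds.*** A probabilistic program may violate an assertion on some runs and not on others. Wang et al. [11] bound the probability $\mathrm{vpf}$ of a violation by synthesizing functions whose expected value moves in a fixed direction at every step. Their approach rests on three results.

1. The function $\mathrm{vpf}$ is the least fixed-point of the one-step expectation operator [11, Theorem 4.3].
2. If the program terminates almost surely from every reachable state, then $\mathrm{vpf}$ is also the greatest fixed-point among functions bounded by any finite $M\ge1$ [11, Theorem 4.4].
3. For an affine program and an affine invariant, finding an $\epsilon$-optimal upper-bound certificate with affine exponents reduces exactly to convex optimization [11, Section 5.2].

The first two are presented there as the main novelty, and the third is the main algorithmic guarantee. We prove all three.

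***Our Contributions.***

- In Section 4, we show that (2) is the argument for (1) applied to a different function. If $f\le M$ is a post fixed-point, then $1+(\mathrm{vpf}-f)/M$ is an upper-bound certificate for the termination probability. Rearranging this bound gives (2).
- In Section 5, we prove (3) with a simpler quantifier elimination step. Its correctness needs only the behavior of a sum of exponentials on an interval.

| Result | Tools used in [11] | Tools used here |
|---|---|---|
| (1) | Complete lattices, continuity of the operator, Kleene and Knaster–Tarski theorems | Induction on the number of steps |
| (2) | In addition, cocontinuity and a second, descending iteration | One substitution |
| (3) | Minkowski decomposition, double description, Farkas' lemma, Jensen's inequality | Induction on the number of variables |

***Novelty.*** The statements are known. The induction behind (1) is the textbook argument for hitting probabilities [9], and we do not improve it. Compared with the usual probabilistic proof of (2), our saving is modest: no second limit argument is needed. The larger saving is in (3), where a short elementary lemma replaces all the polyhedral theory. Section 6 credits the ideas we use.

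***Limitations.*** As in [11], completeness is relative to the given invariant and template, and numerical optimization is left to an external solver. Our elimination can take exponential time, and we claim no gain in speed. We do not revisit the two incomplete algorithms of [11].

## 2 Preliminaries

***Probabilistic Transition Systems.*** A *PTS* has $n$ real variables and finitely many locations. Two locations are *terminal*: $\ell_{\mathrm t}$ for normal termination and $\ell_{\mathrm f}$ for assertion violation. A *state* is a pair $\sigma=(\ell,v)$ with $v\in\mathbb R^n$, and an initial state $\sigma_{\mathrm{init}}$ is given.

There are finitely many *transitions*. Each has a non-terminal source location, a guard $\varphi\subseteq\mathbb R^n$, and finitely many *forks* $(\ell_j,p_j,\mathit{upd}_j)$, where the $p_j$ are positive and sum to $1$. The guards at each non-terminal location partition $\mathbb R^n$. Guards and updates are Borel.

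***Semantics.*** At a non-terminal state $(\ell,v)$, the system takes the transition whose guard contains $v$ and picks fork $j$ with probability $p_j$. It draws a fresh sample vector $r$ from a fixed distribution and moves to $(\ell_j,\mathit{upd}_j(v,r))$. Terminal states never change. This defines a Markov chain $\sigma_0,\sigma_1,\dots$. The set $\mathcal S$ of reachable states is closed under steps, and we give it the trace of the Borel $\sigma$-algebra.

We write $\mathrm{vpf}(\sigma)$ for the probability of reaching $\ell_{\mathrm f}$ from $\sigma$, and $\mathrm{term}(\sigma)$ for the probability of reaching either terminal location. The PTS is *almost-surely terminating* if $\mathrm{term}=1$ on $\mathcal S$.

***The One-Step Operator.*** For a measurable non-negative function $f$, let
$$Pf(\sigma):=\mathbb E[f(\sigma_1)\mid\sigma_0=\sigma].$$
The operator $P$ is monotone, is linear on bounded functions, and fixes constants.

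For $1\le M\le\infty$, let $\mathcal K^M$ consist of the measurable $f:\mathcal S\to[0,M]$ that equal $0$ at $\ell_{\mathrm t}$ and $1$ at $\ell_{\mathrm f}$. The transformer $\mathsf{ptf}^M$ of [11] is the restriction of $P$ to $\mathcal K^M$. We call $f$ a *pre fixed-point* if $Pf\le f$ and a *post fixed-point* if $f\le Pf$, pointwise. Measurability is left implicit in [11]. Appendix A shows that it can be dropped.

## 3 Illustration

Consider the timed random walk of [11, Section 3.2]. It starts at $z=t=0$. Each iteration increments $t$ and changes $z$ by $+1$ or $-1$, with probabilities $\frac34$ and $\frac14$. The walk stops at $z=100$, and the assertion fails if $t$ exceeds $500$. For the template $\exp(az+bt+c)$, the constraints are
$$\tfrac34e^{a+b}+\tfrac14e^{b-a}\le1,\qquad\quad \forall z\le100.\ \forall t\ge501.\quad e^{-az-bt-c}\le1 .$$

We remove the quantifiers one at a time. The variable $t$ ranges over a half-line, so the term must not grow with $t$, and then only $t=501$ has to be checked. The variable $z$ is handled in the same way. This leaves
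$$b\ge0,\qquad a\le0,\qquad 100a+501b+c\ge0 .$$
Minimizing $c$ gives $c\approx-27.18$, which recovers the bound $1.57\cdot10^{-12}$ of [11]. In general, the endpoints depend on the remaining variables. Section 5 shows that the same procedure still works.

## 4 The Fixed-Point Theorems

The following classical lemma contains the only limit argument of this section.

**Lemma 4.1.** *Let $A$ be the set of reachable states at one or both of the terminal locations, and let $h(\sigma)$ be the probability of visiting $A$ from $\sigma$. Then $Ph=h$. Moreover, $h\le g$ for every measurable $g:\mathcal S\to[0,\infty]$ with $\mathbf 1_A\le g$ and $Pg\le g$.*

*Proof.* For $k\in\mathbb N\cup\{\infty\}$, let $h_k$ be the probability of visiting $A$ within $k$ steps. Since $A$ is never left, conditioning on the first step gives $Ph_k=h_{k+1}$. The case $k=\infty$ is $Ph=h$. Next, $h_0=\mathbf 1_A\le g$, and $h_k\le g$ implies $h_{k+1}=Ph_k\le Pg\le g$. Hence $h=\sup_{k\in\mathbb N}h_k\le g$. ∎

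**Theorem 4.2.** *For every PTS:*

*(a) For $1\le M\le\infty$, the function $\mathrm{vpf}$ is the least fixed-point and the least pre fixed-point in $\mathcal K^M$.*

*(b) For $1\le M<\infty$, the function $\mathrm{vpf}+M(1-\mathrm{term})$ is the greatest fixed-point and the greatest post fixed-point in $\mathcal K^M$.*

*In particular, if the PTS is almost-surely terminating and $1\le M<\infty$, then $\mathrm{vpf}=\mathrm{lfp}\ \mathsf{ptf}^M=\mathrm{gfp}\ \mathsf{ptf}^M$.*

*Proof.* Part (a) is Lemma 4.1 for the location $\ell_{\mathrm f}$.

For (b), let $f\in\mathcal K^M$ satisfy $f\le Pf$, and put
$$g:=1+\frac{\mathrm{vpf}-f}{M}.$$
Then $g\ge0$ because $f\le M$, and $g=1$ on terminal states. Also $Pg=1+(\mathrm{vpf}-Pf)/M\le g$. Lemma 4.1 for both terminal locations gives $\mathrm{term}\le g$, that is,
$$f\le\mathrm{vpf}+M(1-\mathrm{term}).$$
The right-hand side is fixed by $P$, since $\mathrm{vpf}$, $\mathrm{term}$ and constants are. It lies in $\mathcal K^M$, since it equals $\mathrm{vpf}$ on terminal states and $\mathrm{vpf}\le M\cdot\mathrm{term}$. ∎

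This proves Theorems 4.3 and 4.4 of [11]. Part (b) also shows that a lower bound at $\sigma_{\mathrm{init}}$ needs almost-sure termination only from $\sigma_{\mathrm{init}}$.

## 5 A Complete Algorithm for Exponential Upper Bounds

***Affine Systems.*** A *polyhedron* is a set given by finitely many non-strict affine inequalities. (Remark 2 covers strict ones.) A PTS is *affine* if its guards are polyhedra and its updates have the form $\mathit{upd}_j(v,r)=Q_jv+R_jr+d_j$. An *affine invariant* assigns to each location $\ell$ a polyhedron $I(\ell)$ containing all valuations reachable at $\ell$. We assume exact arithmetic on the input coefficients, for example that they are rational.

***Templates.*** Let $x$ collect unknowns $a_\ell\in\mathbb R^n$ and $b_\ell\in\mathbb R$ for the non-terminal locations, and set $a_{\ell_{\mathrm f}}=0$, $b_{\ell_{\mathrm f}}=0$. Define
$$\eta_x(\ell,v):=a_\ell\cdot v+b_\ell,\qquad \theta_x(\ell,v):=\exp\eta_x(\ell,v)\qquad(\ell\ne\ell_{\mathrm t}),$$
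and $\theta_x(\ell_{\mathrm t},v):=0$. We call $x$ *valid* if $P\theta_x(\ell,v)\le\theta_x(\ell,v)$ for all non-terminal $\ell$ and all $v\in I(\ell)$. These are the constraints of [11]. A valid $x$ is *$\epsilon$-optimal* if $\theta_x(\sigma_{\mathrm{init}})$ is within $\epsilon$ of its infimum over all valid vectors.

***The Solver.*** As in [11], the last step calls an external solver. Given $\epsilon>0$ and a feasible convex program with finitely many constraints and an objective bounded below, it returns a feasible point within $\epsilon$ of the infimum. The constraints may involve the moment generating function of $r$.

### 5.1 Eliminating One Variable at a Time

An *exponential sum* is a finite sum $G(v)=\sum_jc_j\exp(\alpha_j\cdot v)$ with $0<c_j<\infty$. Every such function is convex.

**Lemma 5.1.** *From the inequalities of a polyhedron $\Psi\subseteq\mathbb R^n$, one can compute finite sets $U\subseteq\Psi$ and $W\subseteq\mathbb R^n$, with $U$ empty only if $\Psi$ is, such that every exponential sum satisfies*
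$$G\le1\text{ on }\Psi\quad\Longleftrightarrow\quad G(u)\le1\ \text{ and }\ \alpha_j\cdot w\le0\quad\text{for all }u\in U,\ w\in W\text{ and }j .$$

*Proof.* We use induction on $n$. For $n=0$, take $U=\Psi$ and $W=\emptyset$.

For $n\ge1$, write $v=(y,t)$ with $t\in\mathbb R$. Each inequality involving $t$ is a bound $t\ge\beta(y)$ or $t\le\beta(y)$ with $\beta$ affine. Let $B$ be the set of these functions $\beta$, or $\{0\}$ if there are none. Let $D$ contain the direction $(0,1)$ if $t$ has no upper bound, and $(0,-1)$ if it has no lower bound. For $\beta\in B$, substitution gives a polyhedron
$$\Psi_\beta:=\{y:(y,\beta(y))\in\Psi\}\subseteq\mathbb R^{n-1},$$
for which we recursively compute $U_\beta$ and $W_\beta$.

A non-empty fiber $\{t:(y,t)\in\Psi\}$ is a closed interval. Its finite endpoints have the form $\beta(y)$, and if it has none then $B=\{0\}$. So every non-empty fiber contains some $\beta(y)$. If all $U_\beta$ are empty, then $\Psi$ is therefore empty, and we return $U=W=\emptyset$. Otherwise $\Psi\neq\emptyset$, and we claim that $G\le1$ on $\Psi$ if and only if

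- **(E1)** $G(y,\beta(y))\le1$ for all $\beta\in B$ and $y\in\Psi_\beta$, and
- **(E2)** $\alpha_j\cdot w\le0$ for all $j$ and all $w\in D$.

Suppose $G\le1$ on $\Psi$. Then (E1) is immediate. For $v\in\Psi$ and $w\in D$, we have $v+sw\in\Psi$ for all $s\ge0$. Thus $c_je^{\alpha_j\cdot v}e^{s\,\alpha_j\cdot w}\le1$ for all $s\ge0$, which gives (E2).

Conversely, assume (E1) and (E2), and consider a non-empty fiber. On a segment, convexity bounds $G$ by its larger endpoint value. On a half-line, (E2) makes $G$ largest at the endpoint. On a whole line, (E2) makes $G$ constant. In each case (E1) gives $G\le1$, proving the claim.

Finally, $G(y,\beta(y))$ is an exponential sum in $y$. Its $j$-th exponent is $\alpha_j\cdot(y,\bar\beta(y))$, where $\bar\beta$ is the linear part of $\beta$. By the induction hypothesis applied to (E1), we can take
$$U:=\{(u,\beta(u)):\beta\in B,\ u\in U_\beta\},\qquad W:=D\cup\{(w,\bar\beta(w)):\beta\in B,\ w\in W_\beta\}.\qquad∎$$

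### 5.2 The Algorithm

***Step 1 (Forming ratios).*** For each transition, with source $\ell$ and guard $\varphi$, let $\Psi:=I(\ell)\cap\varphi$ and
$$G_x(v):=\sum_{j:\,\ell_j\ne\ell_{\mathrm t}}p_j\,\mathbb E_r\Big[\exp\big(\eta_x(\ell_j,\mathit{upd}_j(v,r))-\eta_x(\ell,v)\big)\Big].\tag{1}$$
For the same indices $j$, let $\alpha_j(x):=Q_j^{\mathrm T}a_{\ell_j}-a_\ell$.

***Step 2 (Substituting).*** For each transition, compute $U$ and $W$ from $\Psi$ by Lemma 5.1. Impose $G_x(u)\le1$ for $u\in U$, and $\alpha_j(x)\cdot w\le0$ for $w\in W$ and all $j$.

***Step 3 (Solving).*** Ask the solver to minimize $\theta_x(\sigma_{\mathrm{init}})$ under these constraints, to accuracy $\epsilon$.

**Theorem 5.2.** *For an affine PTS with an affine invariant, Steps 1 and 2 produce a finite convex program whose feasible points are exactly the valid vectors. Hence, for every $\epsilon>0$, the solver in Step 3 returns an $\epsilon$-optimal $x$, and $\mathrm{vpf}(\sigma_{\mathrm{init}})\le\theta_x(\sigma_{\mathrm{init}})$.*

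*Proof.* On $\Psi$ we have $G_x(v)=P\theta_x(\ell,v)/\theta_x(\ell,v)$. So $x$ is valid if and only if $G_x\le1$ on $\Psi$ for every transition.

Fix $x$. The exponent in (1) is $\alpha_j(x)\cdot v$ plus a term independent of $v$. If the expectations are finite, then $G_x$ is an exponential sum, and Lemma 5.1 shows that Step 2 expresses "$G_x\le1$ on $\Psi$" exactly. Otherwise $G_x\equiv\infty$, and both conditions hold precisely when $\Psi$ is empty.

Now fix $v$. For each $r$, the exponent in (1) is linear in $x$. So $G_x(v)$ is a non-negative combination of expectations of convex functions of $x$, and is convex in $x$. The other constraints are linear, and the objective is convex and non-negative. The program is feasible because $x=0$ is valid. The solver therefore applies.

For valid $x$, the restriction of $\theta_x$ to $\mathcal S$ is a pre fixed-point in $\mathcal K^\infty$, so Theorem 4.2(a) gives the bound. ∎

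The algorithm ExpLinSyn of [11] has the same feasible templates and the same objective, so the guarantee also holds for it (Appendix B).

**Remark 1.** The convexity proof in the appendix of [11] multiplies two positive convex functions and concludes that the product is convex. This inference fails in general: $e^s(1+s^2)$ has second derivative $e^s(s+1)(s+3)$. Keeping the whole exponent inside the expectation, as in (1), avoids that step.

**Remark 2.** Guards that partition $\mathbb R^n$ usually need strict inequalities. In that case, discard $\Psi$ if it is empty, which is a linear programming test. Otherwise, make its inequalities non-strict. This replaces $\Psi$ by its closure and does not change validity, since $G_x$ is continuous or identically infinite.

***Efficiency.*** If $\Psi$ has $m\ge1$ inequalities, each call in Lemma 5.1 makes at most $m$ recursive calls. Thus $|U|\le m^n$ and $|W|\le2nm^{n-1}$.

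## 6 Related Works

***Least Fixed-Points.*** Lemma 4.1 is the standard minimality property of hitting probabilities. See Norris [9, Theorem 1.3.2] for countable chains. Takisaka et al. [10] prove a least fixed-point characterization for programs that also have nondeterminism.

***Lower Bounds and Uniqueness.*** McIver and Morgan [7, Lemmas 2.4.1 and 7.3.1] combine bounded invariants with termination to obtain lower bounds. For $M=1$, the inequality in the proof of Theorem 4.2(b) is essentially their loop rule. Hark et al. [2] obtain lower-bound rules from uniform integrability and optional stopping. Kura, Unno and Tsukada [4] extend uniqueness arguments to unbounded quantities, using ascending and descending iterations. They trace the link between uniqueness and termination to Kozen [3].

Passing to a complement is also a familiar idea. It underlies the duality between weakest and weakest liberal preexpectations, and Remark 1 of [11] mentions swapping the terminal locations. That swap corresponds to $1-f$, which need not be non-negative when $M>1$. Our substitution subtracts $\mathrm{vpf}$ and rescales, so it handles every finite $M$.

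***Quantifier Elimination.*** The closest proof of Theorem 5.2 is that of [11], and we know of no later simplification. We keep its template and its division by $\theta_x$. Its Proposition 1 already separates conditions at points from conditions along unbounded directions, in line with the classical theory of maxima of convex functions [1, Section 32].

Substituting bounds for a variable is the test-point method of Loos and Weispfenning [5]. A similar branching appears in FMplex [8]. Those methods concern linear constraints. Lemma 5.1 observes that the same test points suffice for exponential sums, a class closed under affine substitution. In effect, it proves directly the one consequence of the decomposition theorem [6] that the synthesis problem needs.

## 7 Conclusion and Future Work

The fixed-point theorems of [11] follow from one induction on steps and one substitution. Complete synthesis for affine systems, relative to an affine invariant and a convex solver, follows from one induction on variables. It remains to be seen whether pruning redundant branches makes the elimination competitive in practice.

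## Appendix A: Non-Measurable Functions

In [11], the set $\mathcal K^M$ contains all functions with the prescribed range and terminal values, although $Pf$ need not be defined for all of them. Theorem 4.2 holds for this larger set under any monotone extension of $P$ to all non-negative functions, such as the outer integral.

Part (a) is unchanged, since the induction in Lemma 4.1 uses only monotonicity. For (b), take $h_k$ for both terminal locations and write the same induction in terms of $f$. The functions $u_k:=\mathrm{vpf}+M(1-h_k)$ are measurable, with $Pu_k=u_{k+1}$ and $f\le u_0$. If $f\le u_k$, then $f\le Pf\le Pu_k=u_{k+1}$. Hence $f\le\mathrm{vpf}+M(1-\mathrm{term})$.

## Appendix B: The Original Elimination Step

This appendix is not needed for Theorem 5.2. It checks, by the argument of [11, Proposition 1], that ExpLinSyn solves the same problem.

For a non-empty $\Psi=\{v:Av\le d\}$, that algorithm computes a finite set $U'$ with $\Psi=\mathrm{conv}(U')+C$, where $C=\{w:Aw\le0\}$. It then imposes

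- **(D1)** $\alpha_j(x)\cdot w\le0$ for all $j$ and all $w\in C$, and
- **(D2)** $G_x\le1$ on $U'$.

If $G_x\le1$ on $\Psi$, then (D2) holds because $U'\subseteq\Psi$, and (D1) follows from the half-line argument for (E2). Conversely, (D1) and (D2) give
$$G_x(q+w)\le G_x(q)\le\max_{u\in U'}G_x(u)\le1\qquad(q\in\mathrm{conv}(U'),\ w\in C).$$

The algorithm rewrites (D1) by Farkas' lemma [6], which says that $\alpha\cdot w\le0$ for all $w\in C$ if and only if $\alpha=A^{\mathrm T}y$ for some $y\ge0$. This condition is linear in $(x,y)$, and (D2) is convex by the proof of Theorem 5.2. So ExpLinSyn passes the solver a convex program whose feasible $x$ are exactly the valid vectors, and its output is $\epsilon$-optimal.
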